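\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newenvironment{steps}
  {\begin{enumerate}[label=\textbf{\arabic*)},wide,labelindent=0pt]}
  {\end{enumerate}}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pat}{\operatorname{pat}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}

\title{A Direct Proof that Graph Random Neural Features\\ Induce a Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zambon, Alippi and Livi that random invariant networks with one hidden layer induce a metric on attributed graphs of arbitrary finite order.
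The difficulty is to find a network that tells two non-isomorphic graphs apart, and the original proof obtains one from the theory of universal approximation.
We write such a network down: for two graphs of the same order, its weights are a large multiple of the adjacency matrix of larger norm.
Checking that it works takes the expansion of one square and the limit of a finite sum.
No approximation theorem, Fourier analysis, invariant theory or homomorphism counting is used, and the assumption on the hidden activation is weaker than the original one.
\end{abstract}

\section{Introduction}

Learning from graphs calls for representations that ignore the numbering of the nodes and lose nothing else. For a distance, this means being a metric on isomorphism classes; for a kernel, it means being complete \citep{gartner}.

Adapting the random features of \citet{rahimi} to graphs, \citet{zambon} introduced Graph Random Neural Features (GRNF). A feature $\psi(\,\cdot\,;w)$ is a scalar invariant network with one hidden tensor, its parameters $w$ follow a distribution $P$, and graphs are compared through
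\begin{equation}
\label{eq:dP}
d_P(g_1,g_2)=\Big(\EE_{w\sim P}\big[(\psi(g_1;w)-\psi(g_2;w))^2\big]\Big)^{1/2}.
\end{equation}
Their main theorem says that $d_P$ is a metric when $P$ has full support. It rests on a separation property, which they derive from two lemmas of \citet{keriven}. The shortest alternative we know of goes through the later work of \citet{ravanbakhsh}, and it still needs the universal approximation theorem for multilayer perceptrons.

Here we prove separation directly, by using one of the two graphs as the weight matrix. The contribution consists of the proofs of two statements.
\begin{itemize}
\item Lemma~\ref{lem:sep} provides an explicit feature that separates two given non-isomorphic graphs. Its proof uses only the definition of the features.
\item Theorem~\ref{thm:metric} is the metric theorem of \citet[Theorem~1]{zambon}, for graphs of all orders with arbitrary real attributes. It follows from the lemma by continuity.
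\end{itemize}
Section~\ref{sec:notation} fixes the notation. Sections~\ref{sec:gnf} and~\ref{sec:metric} state the two results and explain the idea. Sections~\ref{sec:kernel} and~\ref{sec:grnf} recall the consequences for kernels and embeddings, and Section~\ref{sec:related} compares the argument with earlier ones. The complete proofs of the two results are in Appendix~\ref{app:proofs}.

\section{Notation}
\label{sec:notation}

Write $[n]=\{1,\dots,n\}$. A graph on $n\ge1$ nodes is described by a matrix $A\in\R^{n\times n}$, with node attributes on the diagonal, edge attributes off the diagonal, and zeros for missing edges. We use $\ip{A}{B}=\sum_{p,q}A_{pq}B_{pq}$ and $\|A\|^2=\ip AA$.

For $X\in\R^{m\times m}$ and a tuple $a\in[m]^n$, let $X[a]$ be the $n\times n$ matrix with entries $X[a]_{pq}=X_{a_pa_q}$. The tuple is \emph{injective} if its entries are distinct. When $m=n$, the injective tuples are the $n!$ permutations. The corresponding matrices $X[a]$ are the \emph{relabellings} of $X$, and they all have norm $\|X\|$.

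Like \citet{zambon}, we identify a graph with the set of relabellings of its matrix, so $g_1\ne g_2$ means that the graphs are non-isomorphic. The set of all graphs, of all orders, is $\mc G$. We require no symmetry and no bound on the entries. In particular, the results also apply when graphs are padded with zeros to a common size.

\section{Separating graph neural features}
\label{sec:gnf}

The \emph{equality pattern} $\pat(a)$ of a $k$-tuple $a$ is the partition of $[k]$ in which $p$ and $q$ share a block exactly when $a_p=a_q$. The affine equivariant and invariant layers of \citet{maronA} have one coefficient per pattern. For a matrix $X\in\R^{m\times m}$ and a tensor $T$ indexed by $a\in[m]^k$, they are
\begin{equation}
\label{eq:layers}
F_{2,k}(X)_a=\sum_{i,j\in[m]}\theta_{\pat(a,i,j)}\,X_{ij}+\theta'_{\pat(a)},
\qquad
H_k(T)=\sum_{a\in[m]^k}\eta_{\pat(a)}\,T_a+\eta_0 .
\end{equation}
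These are the expansions in the bases $\{\mathbf E_\gamma\}$ and $\{\mathbf I_\gamma\}$ used by \citet{zambon}, written entry by entry. The same coefficients serve for every $m$.

\begin{define}[Graph neural feature; \citealp{zambon}]
Fix $\rho_e,\rho_i:\R\to\R$. The feature of order $k\ge1$ with parameters $w=(k,\theta,\theta',\eta)$ is
\[
\psi(\,\cdot\,;w)=\rho_i\circ H_k\circ\rho_e\circ F_{2,k},
\]
where $\rho_e$ acts on each entry. The parameters of order $k$ form a Euclidean space $\mc W_k$, and $\mc W$ is the topological disjoint union of these spaces.
\end{define}

Renumbering the nodes preserves equality patterns, so each feature is a function on $\mc G$.

\begin{lemma}
\label{lem:sep}
Let $\rho_e$ and $\rho_i$ be non-constant, and suppose that $\rho_e$ has a finite limit $\ell$ at $-\infty$. If $g_1\ne g_2$ have $n$ and $m\le n$ nodes, then $\psi(g_1;w)\ne\psi(g_2;w)$ for some $w\in\mc W_n$.
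\end{lemma}

\citet{zambon} take $\rho_e$ to be a squashing function, that is, non-decreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$ \citep{hornik}. Every such function meets our hypothesis. So do $\tanh$ and the rectified linear unit.

The proof uses only sums of the form
\begin{equation}
\label{eq:f}
f(X)=\sum_{a\ \mathrm{injective}}\rho_e\big(\ip{U}{X[a]}+b\big),
\qquad U\in\R^{n\times n},\ b\in\R,
\end{equation}
where $a$ runs over $n$-tuples of distinct nodes of $X$. Suppose that the two graphs have $n\times n$ matrices $A$ and $B$, with $\|B\|\le\|A\|$. All relabellings of both lie in the ball of radius $\|A\|$ about the origin, and the tangent hyperplane at $A$ meets this ball only at $A$. A steep neuron placed on that hyperplane therefore responds to $A$ and is saturated at every other relabelling. The matrix $A$ occurs among its own relabellings and never among those of $B$, so the two sums differ.

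For example, let $A$ and $B$ be the $0/1$ adjacency matrices of a hexagon and of two disjoint triangles, so that $\|A\|^2=\|B\|^2=12$. With $\rho_e(x)=\max\{0,x\}$, $U=A$ and $b=-11$, a term of \eqref{eq:f} is $1$ if $X[a]=A$ and $0$ otherwise, for $X\in\{A,B\}$. Thus $f(A)=12$, the number of symmetries of the hexagon, and $f(B)=0$.

\section{The graph distance is a metric}
\label{sec:metric}

\begin{theorem}
\label{thm:metric}
Let $P$ be a Borel probability distribution on $\mc W$, and assume the following.
\begin{enumerate}[label=(\textbf{A\arabic*}),leftmargin=*]
\item\label{A1} $\rho_e$ and $\rho_i$ are continuous and non-constant, and $\rho_e$ has a finite limit at $-\infty$.
\item\label{A2} $\supp(P)=\mc W$, that is, every non-empty open set has positive probability.
\item\label{A3} For some constant $C_{\mc G}$, every $g\in\mc G$ satisfies $\EE_w[\psi(g;w)^4]<C_{\mc G}$.
\end{enumerate}
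Then $d_P$ is a metric on $\mc G$.
\end{theorem}

Assumptions \ref{A2} and \ref{A3} are the original ones, and \ref{A1} is weaker than its original counterpart.

The passage from the lemma to the theorem is that of \citet{zambon}. Since $d_P$ is an $L^2$ distance, only its positivity is in question. The parameters that separate two graphs form an open set, which is non-empty by Lemma~\ref{lem:sep} and so has positive probability.

The proof gives slightly more than is stated. It uses \ref{A3} only to make second moments finite. For graphs with at most $N$ nodes, it is enough that $\supp(P)$ contain $\mc W_1,\dots,\mc W_N$. For vector attributes, $F_{2,k}$ has one coefficient $\theta$ per pattern and channel, and the same proof applies with the inner product summed over the channels too.

\section{The graph kernel is complete}
\label{sec:kernel}

Let $g_0$ be the graph whose matrix is the $1\times1$ zero matrix, and put $\xi(g;w)=\psi(g;w)-\psi(g_0;w)$. The kernel associated with $d_P$ is $\kappa_P(g_1,g_2)=\EE_w[\xi(g_1;w)\,\xi(g_2;w)]$. As an inner product in $L^2(P)$, it is positive semi-definite. It is called \emph{complete} if the canonical map $\phi$ into its reproducing kernel Hilbert space is injective.

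\begin{proposition}[\citealp{zambon}]
Under \ref{A1}--\ref{A3}, the kernel $\kappa_P$ is complete.
\end{proposition}

This follows from Theorem~\ref{thm:metric} and the identity
\[
\|\phi(g_1)-\phi(g_2)\|^2=\kappa_P(g_1,g_1)-2\kappa_P(g_1,g_2)+\kappa_P(g_2,g_2)=d_P(g_1,g_2)^2 .
\]

\section{Approximation by random features}
\label{sec:grnf}

The GRNF embedding is $z(g)=M^{-1/2}\big(\psi(g;w_1),\dots,\psi(g;w_M)\big)$, where $w_1,\dots,w_M$ are independent samples from $P$. The second theorem of \citet{zambon}, which they state with $C_{\mc G}=1$, does not depend on separation. We recall it with their argument, which needs no simplification.

\begin{theorem}[\citealp{zambon}]
Assume \ref{A3}. Let $g_1,g_2\in\mc G$, $\varepsilon>0$, $\delta\in(0,1)$ and $M\ge16\,C_{\mc G}/(\delta\varepsilon^2)$. Then
\[
\mathbb P\Big(\big|\,\|z(g_1)-z(g_2)\|^2-d_P(g_1,g_2)^2\,\big|\ge\varepsilon\Big)\le\delta .
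\]
\end{theorem}

Indeed, $\|z(g_1)-z(g_2)\|^2$ is the average of $M$ independent copies of $(\psi(g_1;w)-\psi(g_2;w))^2$. Each copy has mean $d_P(g_1,g_2)^2$. Its variance is at most $16\,C_{\mc G}$, because $(x-y)^4\le8(x^4+y^4)$. Chebyshev's inequality gives the bound.

\section{Related work}
\label{sec:related}

The original proof of separation relies on Lemmas~2 and~3 of \citet{keriven}. They enlarge the class of networks by Kronecker products and prove that the enlarged class separates graphs. They then return to the original class by approximating sigmoids with cosines, turning products of cosines into sums, and approximating cosines with the given activation. \citet{maronB} instead approximate invariant polynomials by networks. \citet{maehara} obtain separation from a theorem of \citet{lovasz} on weighted homomorphism numbers. These numbers are polynomials in the attributes, so a further step is needed to reach features with a prescribed activation.

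The closest work is that of \citet{ravanbakhsh}. He observes that a hidden layer of order $n$ contains a regular orbit of the symmetric group, and can therefore average a perceptron over all relabellings, as in \citet{yarotsky}. The fact that the layers \eqref{eq:layers} can compute \eqref{eq:f} is his observation in coordinates. He then applies the universal approximation theorem, which for graphs is needed in $n^2$ variables. One could instead use the fact that ridge functions determine a measure \citep[Lemma~1]{cybenko}, which is proved by Fourier analysis or deduced from universal approximation \citep{amir}. Similarly, \citet{anselmi} prove that group-averaged neurons are selective by means of the Cram\'er--Wold theorem. Our proof replaces these theorems by the one-line inequality \eqref{eq:key}. The general theorems do give more than is needed here, such as all continuous non-polynomial activations. We therefore claim no novelty for the order $n$ or for the class of activations in Lemma~\ref{lem:sep}.

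Two further ingredients have precedents. The identity behind \eqref{eq:key} is the basis of template matching. In particular, \citet[Lemma~2(f) and Section~3.2.4]{cahill} use it to characterize isomorphism of weighted graphs through the \emph{maximum} of $\ip{A}{B[a]}$ over relabellings, whereas graph neural features pool by summation. Steepening a neuron while keeping its value on a hyperplane fixed is a device from the proof of \citet[Lemma~1]{cybenko}. What we add is to apply this device at the matrix of larger norm. A single hyperplane then suffices, and no measure or function has to be reconstructed.

\section{Conclusions and future work}

The metric property of GRNF follows from the fact that a Euclidean ball meets a tangent hyperplane in one point. This gives a separating feature whose hidden weights are read off from one of the two graphs.

The result is qualitative: the feature sums $n!$ terms, and the proof gives no explicit lower bound on $d_P$. Since the separating parameters are now known, estimating the probability of a neighbourhood of them may yield such a bound for specific distributions $P$.

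\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sep}}

Let $A\in\R^{n\times n}$ and $B\in\R^{m\times m}$ represent $g_1$ and $g_2$.

\begin{steps}
\item \emph{It suffices to find $f$ of the form \eqref{eq:f} with $f(A)\ne f(B)$.}
Given such an $f$, choose $\alpha,\beta\in\R$ so that $x\mapsto\alpha x+\beta$ sends $f(A)$ and $f(B)$ to two points where $\rho_i$ takes different values. In \eqref{eq:layers} take $k=n$, set
\[
\theta_{\pat(1,\dots,n,p,q)}=U_{pq}\quad(p,q\in[n]),\qquad
\theta'_{\pat(1,\dots,n)}=b,\qquad
\eta_{\pat(1,\dots,n)}=\alpha,\qquad
\eta_0=\beta,
\]
and let all other coefficients be zero. A tuple $(a,i,j)$ has the same pattern as $(1,\dots,n,p,q)$ exactly when $a$ is injective and $(i,j)=(a_p,a_q)$. Hence these $n^2$ patterns are distinct, and $F_{2,n}(X)_a=\ip{U}{X[a]}+b$ for every injective $a$. The layer $H_n$ reads only the entries with injective $a$. So $\psi(X;w)=\rho_i(\alpha f(X)+\beta)$ for matrices $X$ of every size, and this feature separates $A$ from $B$.

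\item \emph{The case $m<n$.}
Take $U=0$ and any $b$ with $\rho_e(b)\ne0$. Then $f(A)=n!\,\rho_e(b)\ne0$, while $f(B)=0$ because its sum is empty.

\item \emph{The case $m=n$.}
Exchanging the graphs if necessary, assume $\|B\|\le\|A\|$. Every relabelling $Y$ of $A$ or of $B$ has $\|Y\|\le\|A\|$, so
\begin{equation}
\label{eq:key}
2\ip{A}{Y-A}=\|Y\|^2-\|A\|^2-\|Y-A\|^2<0\qquad\text{unless } Y=A.
\end{equation}
Choose $s$ with $\rho_e(s)\ne\ell$, and let $f_t$ be the sum \eqref{eq:f} with $U=tA$ and $b=s-t\|A\|^2$. The term belonging to $Y$ is
\[
\rho_e\big(s+t\ip{A}{Y-A}\big).
\]
It equals $\rho_e(s)$ if $Y=A$. Otherwise, by \eqref{eq:key}, it tends to $\ell$ as $t\to+\infty$. Both $f_t(A)$ and $f_t(B)$ have $n!$ terms. Let $r$ be the number of terms of $f_t(A)$ with $Y=A$; the identity permutation shows that $r\ge1$. No term of $f_t(B)$ has $Y=A$, since $g_1\ne g_2$. Therefore
\[
\lim_{t\to+\infty}\big(f_t(A)-f_t(B)\big)=r\,\big(\rho_e(s)-\ell\big)\ne0,
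\]
and $f_t(A)\ne f_t(B)$ for all large $t$. \qed
\end{steps}

\subsection{Proof of Theorem~\ref{thm:metric}}

\begin{steps}
\item For each $g$, the function $\psi(g;\cdot)$ is continuous on $\mc W$ by \ref{A1} and \eqref{eq:layers}, and it belongs to $L^2(P)$ by \ref{A3}. By \eqref{eq:dP},
\[
d_P(g_1,g_2)=\|\psi(g_1;\cdot)-\psi(g_2;\cdot)\|_{L^2(P)} .
\]
So $d_P$ is finite, non-negative and symmetric, vanishes when $g_1=g_2$, and satisfies the triangle inequality.

\item Let $g_1\ne g_2$. The set $\{w\in\mc W:\psi(g_1;w)\ne\psi(g_2;w)\}$ is open by continuity and non-empty by Lemma~\ref{lem:sep}. By \ref{A2} it has positive probability, and hence $d_P(g_1,g_2)>0$. \qed
\end{steps}

\end{document}
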